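\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HF}{\widehat{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}

\title{Quadratic Steps Are Necessary for Private Non-smooth\\ Convex Optimization with Nuisance Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

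\begin{document}
\maketitle

\begin{abstract}
We determine the gradient complexity of differentially private Empirical Risk Minimization (ERM) and Stochastic Convex Optimization (SCO) for non-smooth losses when $k$ coordinates of the solution are published and the others are nuisance parameters. Suppose there are $N$ records and polynomially many nuisance parameters, and that $\epsilon$ is a small constant. For excess risk $\alpha$ between the optimal rate and $O(1/\sqrt N)$, we show that $\widetilde\Theta(k/\alpha^2)$ gradient queries are necessary and sufficient. Without privacy $O(1/\alpha^2)$ queries suffice. Thus nearly optimal ERM costs $\widetilde\Theta(N^2)$ queries. Optimal SCO costs $\widetilde\Theta(Nk)$ queries, which reaches $\widetilde\Theta(N^2)$ while privacy is still statistically free.

The lower bound holds for every randomized algorithm, and it assumes privacy only for the final output and only on convex losses. To our knowledge it is the first superlinear lower bound of this kind that is caused by privacy. It shows that the quadratic barrier proposed by Bassily et al.\ \cite{bfgt20} is real in this setting, although Kulkarni, Lee and Liu \cite{kll21} and Asi et al.\ \cite{afkt21} broke it for the case where every coordinate is published. The same construction proves that, in high dimension, every algorithm with excess risk and uniform stability $O(1/\sqrt N)$ needs $\widetilde\Omega(N^2)$ queries.
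\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}
\newpage

\section{Introduction}

The statistical price of differential privacy \cite{dmns06} in convex optimization is well understood. Much less is known about its price in running time. Given convex Lipschitz losses $f_1,\dots,f_N$ drawn from a distribution $\mathcal P$, the problems of Empirical Risk Minimization (ERM) and Stochastic Convex Optimization (SCO) are, respectively, to
\[
\text{minimize}\quad \HF(\omega)=\frac1N\sum_{j=1}^N f_j(\omega)
\qquad\text{and}\qquad
\text{minimize}\quad F(\omega)=\E_{f\sim\mathcal P}f(\omega).
\]
We write the parameter as $\omega=(x,y)$ with $x\in\R^k$ and $y\in\R^d$. Only $x$ is published, and it is judged by the value $\min_y\HF(x,y)$ or $\min_y F(x,y)$. The usual formulation is the case $d=0$.

The case $d\gg k$ arises when an analyst reports a few coefficients after adjusting for many controls, or publishes one component of a jointly trained model. It is also the simplest form of private bilevel optimization \cite{ll25}. The nuisance parameter $y$ has almost no statistical cost. Output perturbation \cite{cms11} needs to add noise to $x$ only, so up to logarithms the optimal rates remain $\sqrt k/(\epsilon N)$ for ERM \cite{bst14} and $1/\sqrt N+\sqrt k/(\epsilon N)$ for SCO \cite{bftt19}, whatever $d$ is.

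For smooth losses and $d=0$, the optimal SCO rate is attained with a linear number of gradient queries \cite{fkt20}. For non-smooth losses the early algorithms all used at least $N^2$ queries \cite{bst14,bftt19,fkt20,bfgt20}. Bassily et al.\ \cite{bfgt20} traced this cost to the instability of Stochastic Gradient Descent (SGD), and they asked for a proof that quadratic time is necessary.

For $d=0$ it is not necessary. Kulkarni, Lee and Liu \cite{kll21} smoothed the losses by convolution and ran an accelerated method on large noisy batches, which takes subquadratic time. Asi et al.\ \cite{afkt21} independently gave another subquadratic algorithm, and Carmon et al.\ \cite{cjj23} improved the exponent further. Table~\ref{tab:main} summarizes these results.

All of these faster algorithms add privacy noise to every coordinate that they optimize. When they are applied to $(x,y)$, their excess risk therefore grows with $\sqrt{k+d}$. Output perturbation avoids this dependence, but it takes quadratic time. No known lower bound says that this choice is forced. The best one for unrestricted private algorithms, due to Menart and Nikolov \cite{mn25}, is at most linear in $N$. This leaves a basic question.
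\begin{quote}
\emph{Can privacy alone force a convex problem that is solvable in one pass to take superlinear, or even quadratic, time?}
\end{quote}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & Nuisance dimension & ERM & SCO\\ \hline
SGD, no privacy & any $d$ & $N^2/k$ & $N$\\ \hline
\cite{bfgt20} & $d=0$ & $N^2$ & $N^2$\\ \hline
\cite{afkt21} & $d=0$ & $N^2/\sqrt k$ & $N^{3/2}$\\ \hline
\cite{kll21} & $d=0$ & $N^{3/2}/k^{1/8}+N^2/k$ & $N^{5/4}k^{1/8}$\\ \hline
\cite{cjj23} & $d=0$ & & $N+(Nk)^{2/3}$\\ \hline
\cite{mn25}, lower bound & $d=0$ & $N$ & $N$\\ \hline
This paper, upper bound & any $d$ & $N^2$ & $Nk$\\ \hline
This paper, lower bound & $d=\mathrm{poly}(N)$ & $N^2$ & $Nk$\\ \hline
\end{tabular}
\caption{Gradient queries for publishing $k\lesssim N$ coordinates with excess empirical risk $\sqrt k/N$ (ERM) or excess population loss $1/\sqrt N$ (SCO). Here $\epsilon$ is a small constant and logarithmic factors are omitted.}
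\label{tab:main}
\end{table}

\subsection{Our Contributions}

We answer the question affirmatively, with matching upper bounds. Throughout, the losses are convex and $1$-Lipschitz, and $x$ and $y$ range over Euclidean unit balls. We write $c>0$ for a sufficiently small absolute constant, we assume that $N$ is sufficiently large, and $\tO$ hides powers of $\log(N/\delta)$. The two privacy lower bounds assume
\begin{equation}\label{eq:range}
3\ln N\le k\le N,\qquad d\ge N^{19},\qquad \epsilon\ge 1/N,\qquad 0\le\delta\le\epsilon/N.
\end{equation}
The upper bounds hold for all $k$ and $d$, all $\epsilon\le1$ and all $0<\delta\le1/2$. Define
\[
\alpha_0=\lceil 2\log_2N\rceil^2\cdot\frac{\sqrt{k\ln(2/\delta)}}{\epsilon N}.
\]
Up to logarithms, $\alpha_0$ is the smallest achievable excess empirical risk, even for $d=0$ \cite{bst14}.

\begin{theorem}[DP-ERM]\label{thm:erm}
Assume \eqref{eq:range}, and let $\epsilon\le c$ and $1/N\le\alpha\le1/\sqrt N$. Every $(\epsilon,\delta)$-differentially private algorithm with excess empirical risk $\alpha$ makes
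\[
\Omega\left(\frac{k}{\epsilon\,\alpha^2\log N}\right)
\]
gradient queries. Conversely, for every $\alpha\in[\alpha_0,1]$, excess empirical risk $O(\alpha)$ can be achieved privately with $\tO(k/(\epsilon^2\alpha^2))$ queries.
\end{theorem}

For constant $\epsilon$ and $\delta=1/\mathrm{poly}(N)$, privacy thus multiplies the cost of SGD by the number of published coordinates. At $\alpha=\Theta(\alpha_0)$ the complexity is $\widetilde\Theta(N^2)$ for every $k$ between $3\ln N$ and $N/\mathrm{polylog}(N)$.

\begin{theorem}[DP-SCO]\label{thm:sco}
Assume \eqref{eq:range}, and let $A\ge1$ and $\epsilon\le c/A^2$. Every $(\epsilon,\delta)$-differentially private algorithm with excess population loss $A/\sqrt N$ makes
\[
\Omega\left(\frac{Nk}{A^4\,\epsilon\log N}\right)
\]
gradient queries. Conversely, if $\alpha_0\le1/\sqrt N$, then excess population loss $O(1/\sqrt N)$ can be achieved privately with $\tO(Nk/\epsilon^2)$ queries.
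\end{theorem}

Take $k=N/\mathrm{polylog}(N)$. Then privacy changes the optimal population loss by only a constant factor, yet it raises the gradient complexity from $N$ to $\widetilde\Theta(N^2)$. Smooth losses need only $\tO(N)$ queries in the same setting (Remark~\ref{rem:smooth}). So we also obtain an unconditional quadratic separation between smooth and non-smooth private convex optimization.

Our last result involves no nuisance parameters. Bassily et al.\ \cite{bfgt20} showed that SGD attains excess risk and uniform stability $O(1/\sqrt N)$ in $N^2$ steps, and that it cannot do so faster. We show that no other algorithm does substantially better.

\begin{theorem}[Uniform stability]\label{thm:stab}
Let $d\ge N^{19}$. Consider an algorithm that optimizes over the unit ball of $\R^{d+1}$ and outputs the whole parameter. If it has excess risk $O(1/\sqrt N)$, empirical or population, and uniform stability $O(1/\sqrt N)$, then it makes $\Omega(N^2/\log^2N)$ gradient queries.
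\end{theorem}

These lower bounds do not restrict memory, batch sizes, hidden state or computation. They do need $d$ to be large, and they give no superlinear bound for private optimization with $d=0$. We have not tried to optimize the exponent $19$, and our upper and lower bounds differ by a factor $1/\epsilon$ in addition to logarithms.

\subsection{Our Techniques}

One record has little influence on the solution of a regularized convex problem. Our main observation is that a few records can nevertheless decide which part of the problem a fast algorithm sees. We use a family of instances indexed by $\theta\in[0,1]^k$, where for binary $\theta$ a good solution reveals most of $\theta$. We glue the instances for $\theta_0$ and $\theta_1$ together by a pointwise maximum. Changing only $O(\log N)$ records then switches the entire view of the algorithm from one instance to the other. Two devices make this work.

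The first device is \emph{drag}. The parameter $\theta$ acts through a hidden block $z$ of the nuisance variable. Every subgradient with a $z$-component also contains a long vector in a second hidden block $w$. With $Q$ queries these long vectors cannot be cancelled, so an algorithm that moves in $z$ must also move in $w$. Moving in $w$ raises the visible instance by about $\|w\|/\sqrt Q$. It does not raise the other instance, which has its own copy of this block. The other instance then stays underneath as long as $\|\theta_0-\theta_1\|_1\lesssim k/(\alpha^2Q)$.

The second device is a \emph{gate}, which decides which instance is seen first. Each record contributes a direction, and nothing about $\theta$ is visible unless the query uses a constant fraction of these directions. The two instances share all but $O(\log N)$ randomly chosen directions. With high probability, every query that opens the gate uses one of the unshared directions, and this breaks the tie. Running on a subset of the data does not help, because a subset that avoids all the unshared directions is too small to open the gate.

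Group privacy now shows that the outputs for $\theta_0$ and $\theta_1$ are hard to distinguish, even though the two original data sets may differ in every record. If $Q\ll k/\alpha^2$, we can change a whole block of coordinates of $\theta$ in this way, and a packing argument finishes the proof.

\subsection{Related Work}

The closest lower bounds are those of Menart and Nikolov \cite{mn25}. For unrestricted private algorithms they prove $\widetilde\Omega(\sqrt k/\alpha+\min\{N,1/\alpha^2\})$. Their stronger bounds concern algorithms that see gradients only through a private proxy oracle. Acharya et al.\ \cite{acmt21} consider locally private oracles. The lower bound of Gopi, Lee and Liu \cite{gll22} is for value queries and does not use privacy. Query lower bounds are also known for the private evaluation of black-box statistics \cite{lrss25,blms26}. Like ours, they use the fact that privacy must hold however the unqueried part of a function behaves, but there the function is not a convex loss.

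Several of our ingredients have earlier sources. The idea that a small trigger can activate a non-smooth term appears in \cite{bfgt20}, in lower bounds for full-batch methods \cite{ackl21}, and in work on reproducibility \cite{ajj22}. Feldman \cite{fel16} used maxima over exponentially many almost orthogonal vectors. Hiding directions by a random rotation is standard \cite{ws16}, and so is packing \cite{ht10}. The two properties of Gaussian vectors that we need are classical \cite{glu89,ds01} and are used together in compressed sensing \cite{woj10}. Our upper bounds adapt the iterative localization of Feldman, Koren and Talwar \cite{fkt20}. The new part is the gluing construction, which applies to arbitrary algorithms with access to individual records.

\subsection*{Road map}

Section~\ref{sec:prel} fixes the model and recalls standard tools. Section~\ref{sec:glue} develops the gluing framework. Sections~\ref{sec:erm} and~\ref{sec:sco} treat ERM and SCO, and Section~\ref{sec:stab} treats uniform stability. Two probabilistic lemmas are proved in Appendix~\ref{sec:app}.

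\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector, $\circ$ for the coordinatewise product and $\Pi$ for Euclidean projection.

\subsection{Convex Optimization}

Let $\X\subset\R^k$ and $\Y\subset\R^d$ be the unit balls, and let $\K=\X\times\Y$.

\begin{definition}[Records and queries]
A \emph{record} is a convex $1$-Lipschitz function $f:\R^{k+d}\to\R$ together with a fixed measurable choice of subgradients $\nabla f$. A data set is a list $S=(f_1,\dots,f_N)$ of records. A \emph{gradient query} is a pair $(j,\omega)\in[N]\times2\K$, and its answer is $(f_j(\omega),\nabla f_j(\omega))$. An algorithm \emph{makes $Q$ queries} if it accesses every data set through at most $Q$ adaptive queries.
\end{definition}

Queries may leave the feasible set, as they do in methods based on convolution.

\begin{definition}[Excess risk]
An algorithm with output $x\in\X$ has \emph{excess empirical risk $\alpha$} if $\E\min_{y\in\Y}\HF(x,y)-\min_\K\HF\le\alpha$ for every data set. It has \emph{excess population loss $\alpha$} if $\E\min_{y\in\Y}F(x,y)-\min_\K F\le\alpha$ for every $\mathcal P$, where $S\sim\mathcal P^N$.
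\end{definition}

The next three facts are used only in the upper bounds. An \emph{$\eta$-minimizer} is a feasible point whose value is within $\eta$ of the minimum.

\begin{fact}\label{fact:sens}
Let $R$ and $R'$ be $1$-strongly convex on a compact convex set with respect to some norm, and let $R-R'$ be $L$-Lipschitz in that norm. Then their minimizers are at distance at most $L$. Every $\eta$-minimizer of $R$ is within distance $\sqrt{2\eta}$ of its minimizer.
\end{fact}

\begin{fact}[\cite{hlpr19}]\label{fact:sgd}
Suppose a $\mu$-strongly convex function has unbiased stochastic subgradients of norm at most $G$. Projected SGD with suffix averaging finds an $\eta$-minimizer with probability $1-\delta'$ in $O(1+G^2\log(2/\delta')/(\mu\eta))$ steps.
\end{fact}

\begin{fact}[\cite{be02,ssss09}]\label{fact:gen}
Let $h$ be a fixed $\mu$-strongly convex function, and let $\widehat\omega$ minimize over $\K$ the sum of $h$ and the average of $n$ independent losses from $\mathcal P$. Then $\E[F(\widehat\omega)+h(\widehat\omega)]\le\min_\K(F+h)+O(1/(\mu n))$.
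\end{fact}

\subsection{Differential Privacy}

Two data sets are \emph{neighbors} if they differ in one record.

\begin{definition}
An algorithm $\A$ is \emph{$(\epsilon,\delta)$-differentially private} if $\Pr[\A(S)\in\mathcal O]\le e^\epsilon\Pr[\A(S')\in\mathcal O]+\delta$ for all neighbors $S,S'$ and all events $\mathcal O$. An algorithm that outputs the whole parameter has \emph{uniform stability $\gamma$} if $|\E f(\A(S))-\E f(\A(S'))|\le\gamma$ for all neighbors $S,S'$ and all records $f$.
\end{definition}

\begin{fact}[Group privacy]\label{fact:group}
If $\A$ is $(\epsilon,\delta)$-differentially private and $S,S'$ differ in at most $s$ records, then $\Pr[\A(S)\in\mathcal O]\le e^{s\epsilon}(\Pr[\A(S')\in\mathcal O]+s\delta)$.
\end{fact}

\begin{fact}[\cite{bs16}]\label{fact:gauss}
Let $\epsilon\le1$ and $\delta\le1/2$. Suppose that adaptively chosen statistics of $\ell_2$-sensitivity $\Delta_i$ are released with Gaussian noise of variance $\sigma_i^2$ per coordinate. If $\sum_i\Delta_i^2/\sigma_i^2\le\epsilon^2/(8\ln(1/\delta))$, then the release is $(\epsilon,\delta)$-differentially private.
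\end{fact}

\section{A Gluing Framework for Lower Bounds}\label{sec:glue}

This section does not use privacy. Fix $1\le k\le N$, $d\ge N^{19}$, an accuracy $\alpha\in[1/N,1/20000]$, and an algorithm $\A$ that makes $Q$ queries, where $1\le Q\le N^4$. Set
\begin{equation}\label{eq:params}
\beta=200\alpha,\qquad m=\min\Big\{N,\Big\lfloor\frac1{(64\beta)^2}\Big\rfloor\Big\},\qquad t=\lceil7168\ln N\rceil,\qquad s=\frac{2tN}m,\qquad \zeta=N^{-3}.
\end{equation}
Then $\beta\le1/100$, $16\beta\sqrt m\le1/4$, $\zeta\le\beta/(4m)$ and $s=O((1+N\alpha^2)\log N)$.

\subsection{The Hard Losses}

The drag comes from the following system of vectors. Its existence is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:vectors}
For some $n=O(Q(k+\log Q))$ there are disjoint finite sets $V_\sigma\subset\R^n$, one for each $\sigma\in\{\pm1\}^k$, whose union $V$ has the following properties.
\begin{enumerate}
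\item[(i)] Every $v\in V$ has $\|v\|\le1/2$.
\item[(ii)] Every $\lambda\in\R^V$ with at most $Q$ nonzero entries has $\|\sum_v\lambda_vv\|\ge\|\lambda\|/8$.
\item[(iii)] For all $\sigma$ and all $w\in\R^n$, we have $\max_{v\in V_\sigma}\langle v,w\rangle\ge\kappa\|w\|$, where $\kappa=1/(160\sqrt Q)$.
\end{enumerate}
\end{lemma}

Let $M=2m+k+2n$, and write a vector $\xi\in\R^M$ as
\[
\xi=(u,u',z,w,w')\in\R^m\times\R^m\times\R^k\times\R^n\times\R^n .
\]
The blocks $u'$ and $w'$ are reserved for gluing. Put $a=1/(2\sqrt k)$. For $\theta\in[0,1]^k$ define the convex function
\[
H_\theta(x,\xi)=\beta\left(\frac{16\|u\|_1}{\sqrt m}-8+\frac{\|x-a\one\|_1}{2\sqrt k}\right)
+\max_{\sigma\in\{\pm1\}^k,\ v\in V_\sigma}\left\{\frac{\beta}{\sqrt k}\langle\sigma,x-\theta\circ z\rangle+\langle v,w\rangle\right\}.
\]
Its designated subgradient uses the first maximizing pair $(\sigma,v)$ in a fixed order, and sign vectors for the two $\ell_1$ norms. Let
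\[
\ell_\theta(x,z)=\frac1{\sqrt k}\Big(\|x-\theta\circ z\|_1+\tfrac12\|x-a\one\|_1\Big).
\]
Properties (i) and (iii) give
\begin{equation}\label{eq:sandwich}
\kappa\|w\|\ \le\ H_\theta(x,\xi)-\beta\left(\frac{16\|u\|_1}{\sqrt m}-8+\ell_\theta(x,z)\right)\ \le\ \frac{\|w\|}2 .
\end{equation}

For each \emph{type} $i\in[m]$ define
\[
f^\theta_i(x,\xi)=-16\beta\sqrt m\,u_i+\max\{0,H_\theta(x,\xi)\},
\qquad\text{and let}\qquad F^\theta=\frac1m\sum_{i=1}^mf_i^\theta .
\]
As the subgradient of the maximum we take $0$ when $H_\theta\le0$, and the designated subgradient of $H_\theta$ otherwise. Each $f_i^\theta$ is convex, and its Lipschitz constant is at most $\frac14+18\beta+\frac12\le1$. We also let $f_0^\theta=0$.

\begin{lemma}\label{lem:opt}
Let $\theta\in\{0,1\}^k$. Then $F^\theta$ attains its global minimum $F^\theta_*$ at a point of norm at most $1$, and
\[
F^\theta(x,\xi)-F^\theta_*\ \ge\ \frac{\beta}{2\sqrt k}\|x-a\theta\|_1+\frac{\beta}{\sqrt k}\|\theta\circ(x-z)\|_1\qquad\text{for all }x,\xi .
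\]
\end{lemma}

\begin{proof}
Since $\max\{0,H_\theta\}\ge H_\theta$ and $\|u\|_1\ge\sum_iu_i$, inequality \eqref{eq:sandwich} gives $F^\theta\ge\beta(\ell_\theta-8)$. If $\theta_j=0$, then $|x_j|+\frac12|x_j-a|\ge\frac a2+\frac12|x_j|$. Therefore
\[
\ell_\theta(x,z)\ge\ell_*+\frac{\|x-a\theta\|_1}{2\sqrt k}+\frac{\|\theta\circ(x-z)\|_1}{\sqrt k},\qquad\text{where }\ \ell_*=\frac{a\,|\{j:\theta_j=0\}|}{2\sqrt k}.
\]
Now take $x=z=a\theta$ and $u=\one/(2\sqrt m)$, and set the other blocks to zero. This point has squared norm at most $3/4$. There $H_\theta=\beta\ell_*\ge0$, so $F^\theta=\beta(\ell_*-8)$.
\end{proof}

We embed these losses in $\R^{k+d}$ using a matrix $U\in\R^{d\times M}$ with orthonormal columns. Given a list of types $\iota\in\{0,1,\dots,m\}^N$, the \emph{plain data set} $S(\theta,U)$ has as its $j$th record the function $(x,y)\mapsto f^\theta_{\iota_j}(x,U^\top y)$. We choose $U$ from the uniform (Haar) distribution. We choose $\iota$ independently, in one of two ways.
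\begin{itemize}
\item \emph{Balanced types:} each $i\in[m]$ appears $\lfloor N/m\rfloor$ times, and the remaining entries are $0$.
\item \emph{Random types:} the entries are independent and uniform on $[m]$.
\end{itemize}
For a fixed set $T\subseteq[m]$ with $|T|\le t$, let $N_T=|\{j:\iota_j\in T\}|$. In both cases
\begin{equation}\label{eq:types}
\E N_T\le s/2\qquad\text{and}\qquad\Pr[N_T>s]\le e^{-s/6}\le N^{-3}.
\end{equation}
For random types the second bound is the Chernoff bound.

\subsection{What the Queries Can Reach}

In high dimension, a query has almost no component along hidden directions outside the span of the earlier answers. We need a version of this principle that allows the answers to depend on the small components in an arbitrary way. It is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:span}
Let $U\in\R^{d\times M}$ be Haar distributed, with $d>2Q$. For $r=1,\dots,Q$, let $y_r\in\R^d$ be a function of $(U^\top y_q,Ug_q)_{q<r}$ with $\|y_r\|\le2$. Let $g_r\in\R^M$ be a function of the same data and of $U^\top y_r$. With probability at least $1-\frac{4QM}{\zeta^2(d-2Q)}$, every $U^\top y_r$ is within distance $\zeta$ of $\mathrm{span}(g_1,\dots,g_{r-1})$.
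\end{lemma}

Call $\xi\in\R^M$ \emph{dragged} if it is within distance $\zeta$ of a vector $(\bar u,0,\bar z,\bar w,0)$ that satisfies
\begin{equation}\label{eq:drag}
\|\bar z\|_\infty\le8\beta\sqrt{Q/k}\,\|\bar w\| .
\end{equation}

\begin{lemma}\label{lem:drag}
Run $\A$ on $S(\theta,U)$. With probability at least $1-N^{-3}$, the vector $U^\top y$ is dragged for every query point $(x,y)$.
\end{lemma}

\begin{proof}
Fix $\iota$ and the coins of $\A$. The $y$-part of the $r$th subgradient has the form $Ug_r$. The vector $g_r$, the function value and the $x$-part of the subgradient are determined by the query and by $U^\top y_r$. So Lemma~\ref{lem:span} applies. Since $Q\le N^4$ and $M=O(N^5)$, its failure probability is $O(N^{15}/d)\le N^{-3}$.

It remains to examine the span. Every $g_r$ vanishes on the blocks $u'$ and $w'$. Its $(z,w)$-part is either zero or $(-\beta k^{-1/2}\,\theta\circ\sigma,\ v)$ with $v\in V_\sigma$. The sets $V_\sigma$ are disjoint, so $v$ determines $\sigma=\sigma(v)$. Hence any vector in the span has
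\[
\bar w=\sum_v\lambda_vv,\qquad \bar z=-\frac\beta{\sqrt k}\sum_v\lambda_v\,\theta\circ\sigma(v)
\]
for some $\lambda$ with at most $Q$ nonzero entries. By property (ii),
\[
\|\bar z\|_\infty\le\frac\beta{\sqrt k}\|\lambda\|_1\le\beta\sqrt{Q/k}\,\|\lambda\|\le8\beta\sqrt{Q/k}\,\|\bar w\|.\qedhere
\]
\end{proof}

\subsection{Gluing Two Instances}

For $T\subseteq[m]$, let $\Psi_T$ be the coordinate permutation of $\R^M$ that exchanges $w$ with $w'$, and exchanges $u_i$ with $u_i'$ for each $i\in T$. It is orthogonal and symmetric, and it is its own inverse. Put
\[
\rho=\frac{k}{1280\,\beta^2Q}.
\]
The next lemma says that at a dragged point one instance covers the other.

\begin{lemma}\label{lem:cover}
Let $\theta,\theta'\in[0,1]^k$ with $\|\theta-\theta'\|_1\le\rho$. Fix $x$ and a dragged $\xi$ with $\|x\|,\|\xi\|\le2$. Let $T$ be the set of values of $t$ independent uniform draws from $[m]$. With probability at least $1-N^{-7}$,
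\[
H_{\theta'}(x,\Psi_T\xi)<\max\{0,H_\theta(x,\xi)\}.
\]
\end{lemma}

\begin{proof}
Write $H=H_\theta(x,\xi)$ and $H'=H_{\theta'}(x,\Psi_T\xi)$. Since $\xi$ is dragged, $\|u'\|$ and $\|w'\|$ are at most $\zeta$. The upper bound in \eqref{eq:sandwich}, together with $16\beta\le1/2$, gives
\begin{equation}\label{eq:hidden}
H'\le\beta\left(\frac{16}{\sqrt m}\sum_{i\notin T}|u_i|-8+\ell_{\theta'}(x,z)\right)+\zeta .
\end{equation}

\emph{Case 1: $\|u\|_1<\sqrt m/8$.} Here the gate is closed. We have $\ell_{\theta'}(x,z)\le\|x\|+\|z\|+\frac12(\|x\|+\frac12)\le5.25$. So $H'\le\beta(2-8+5.25)+\zeta<0$ for every $T$.

\emph{Case 2: $\|u\|_1\ge\sqrt m/8$.} By \eqref{eq:drag} and the choice of $\rho$,
\begin{align*}
\beta\big(\ell_{\theta'}(x,z)-\ell_\theta(x,z)\big)
&\le\frac\beta{\sqrt k}\sum_j|\theta_j-\theta_j'|\,|z_j|
\le\frac{\beta\rho}{\sqrt k}\|\bar z\|_\infty+\beta\zeta\\
&\le\kappa\|\bar w\|+\beta\zeta\le\kappa\|w\|+\zeta .
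\end{align*}
Combining this with \eqref{eq:hidden} and the lower bound in \eqref{eq:sandwich}, we get
\begin{equation}\label{eq:margin}
H-H'\ge\frac{16\beta}{\sqrt m}\sum_{i\in T}|u_i|-2\zeta .
\end{equation}
Let $B=\{i:|u_i|\ge1/(16\sqrt m)\}$. The indices outside $B$ contribute at most $\sqrt m/16$ to $\|u\|_1$. Hence $\sqrt m/16\le\sum_{i\in B}|u_i|\le2\sqrt{|B|}$, which gives $|B|\ge m/1024$. The set $T$ misses $B$ with probability at most $e^{-t/1024}\le N^{-7}$. If $T$ meets $B$, then \eqref{eq:margin} gives $H-H'\ge\beta/m-2\zeta>0$.
\end{proof}

We can now define the glued data sets. Fix $\theta_0,\theta_1\in[0,1]^k$. Draw $U$, $T$ and $\iota$ independently, and put $U_0=U$ and $U_1=U\Psi_T$. Define
\[
\Gamma(x,y)=\max\big\{0,\ H_{\theta_0}(x,U_0^\top y),\ H_{\theta_1}(x,U_1^\top y)\big\},
\]
with the subgradient of the first of the three terms that attains the maximum. For $b\in\{0,1\}$, the \emph{glued data set} $S_b$ is obtained from $S(\theta_b,U_b)$ by replacing the term $\max\{0,H_{\theta_b}(x,U_b^\top y)\}$ with $\Gamma(x,y)$ in every record of nonzero type. All records remain convex and $1$-Lipschitz.

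\begin{theorem}[Gluing]\label{thm:glue}
Suppose $\|\theta_0-\theta_1\|_1\le\rho$.
\begin{enumerate}
\item[(a)] The data sets $S_0$ and $S_1$ differ in at most $N_T$ records.
\item[(b)] For each $b$, the matrix $U_b$ is Haar distributed. With probability at least $1-2N^{-3}$, the runs of $\A$ on $S_b$ and on $S(\theta_b,U_b)$ with the same coins are identical.
\end{enumerate}
\end{theorem}

\begin{proof}
The term $\Gamma$ and its subgradients are common to $S_0$ and $S_1$. If $i\notin T$, then $U_0^\top y$ and $U_1^\top y$ have the same coordinate $u_i$, so the records of type $i$ coincide. This proves (a).

For every fixed $T$, the matrix $U\Psi_T$ is Haar distributed. So for each $b$ the matrix $U_b$ is Haar and independent of $(T,\iota)$, and $U_{1-b}^\top=\Psi_TU_b^\top$. Consequently the run of $\A$ on the plain data set $S(\theta_b,U_b)$ is independent of $T$. Apply Lemma~\ref{lem:drag} to this run, and then apply Lemma~\ref{lem:cover} to each of its queries. Except with probability $N^{-3}+QN^{-7}\le2N^{-3}$, every query point satisfies
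\[
H_{\theta_{1-b}}(x,U_{1-b}^\top y)<\max\{0,H_{\theta_b}(x,U_b^\top y)\}.
\]
At such a point the glued and the plain records return the same value and the same subgradient. By induction on the queries, the two runs are identical.
\end{proof}

\section{Differentially Private ERM}\label{sec:erm}

\subsection{Lower Bound}

We first prove a statement that covers both choices of types.

\begin{lemma}\label{lem:lower}
Assume \eqref{eq:range}, $\alpha\ge1/N$ and $\epsilon(1+N\alpha^2)\le2c$. Use either balanced or random types. Suppose that $\A$ is $(\epsilon,\delta)$-differentially private and makes $Q\le N^4$ queries. Suppose also that, for every $\theta\in\{0,1\}^k$, its output $x$ on $S(\theta,U)$ satisfies
\begin{equation}\label{eq:accurate}
\E\min_{y\in\Y}F^\theta(x,U^\top y)-F^\theta_*\le2\alpha .
\end{equation}
Then
\[
Q>\frac{k}{32000\,s\epsilon\beta^2}=\Omega\left(\frac{k}{\epsilon\alpha^2(1+N\alpha^2)\log N}\right).
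\]
\end{lemma}

\begin{proof}
The hypotheses give $\alpha^2\le2c$. So for small $c$ the setting of Section~\ref{sec:glue} applies, and moreover $s\epsilon\le\frac14\ln N$. Suppose that the conclusion fails. This means that $\rho\ge25s\epsilon$. Let $P_\theta$ be the law of the output on $S(\theta,U)$, taken over $U$, $\iota$ and the coins.

\emph{One step.} Let $\|\theta_0-\theta_1\|_1\le\rho$, and let $\mathcal O$ be an event. We apply Theorem~\ref{thm:glue}(b) with $b=0$, then group privacy on the event $N_T\le s$ together with \eqref{eq:types}, and then Theorem~\ref{thm:glue}(b) with $b=1$. This gives
\begin{align}
P_{\theta_0}(\mathcal O)&\le\Pr[\A(S_0)\in\mathcal O]+2N^{-3}\notag\\
&\le e^{s\epsilon}\big(\Pr[\A(S_1)\in\mathcal O]+s\delta\big)+3N^{-3}\notag\\
&\le e^{s\epsilon}\big(P_{\theta_1}(\mathcal O)+s\delta+5N^{-3}\big).\label{eq:step}
\end{align}

\emph{Several steps.} Let $J=\lceil1/(s\epsilon)\rceil$ and $p=\lceil8(Js\epsilon+2)\rceil$. Then $J\le N$ and $Js\epsilon\le1+\frac14\ln N$, so $p\le2\ln N+25\le k$. Since $1/J\le s\epsilon$, we also have $p/J\le25s\epsilon\le\rho$.

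Suppose that $\theta,\theta'\in\{0,1\}^k$ differ in at most $p$ coordinates. Divide the segment between them into $J$ equal steps, and apply \eqref{eq:step} to each step. Since $\delta\le\epsilon/N$, the additive terms sum to at most
\[
e^{Js\epsilon}J(s\delta+5N^{-3})\le eN^{1/4}\Big(\frac{1+\ln N}N+\frac5{N^2}\Big)\le0.1 .
\]
Therefore
\begin{equation}\label{eq:ladder}
P_\theta(\mathcal O)\le e^{Js\epsilon}P_{\theta'}(\mathcal O)+0.1 .
\end{equation}

\emph{Packing.} Define $\widehat\theta\in\{0,1\}^k$ by setting $\widehat\theta_j=1$ exactly when $x_j\ge a/2$. Let $\theta$ be uniform on $\{0,1\}^k$, and choose $\lfloor k/p\rfloor\ge k/(2p)$ disjoint blocks of $p$ coordinates each.

Fix a block and condition on the coordinates of $\theta$ outside it. Let $\theta'$ agree with $\theta$ outside the block and vanish inside it. Let $\mathcal O_\theta$ be the event that $\widehat\theta$ and $\theta$ differ in at most $p/4$ coordinates of the block. The law $P_{\theta'}$ does not depend on the coordinates of $\theta$ in the block, so Hoeffding's inequality gives $\E_\theta P_{\theta'}(\mathcal O_\theta)\le e^{-p/8}$. By \eqref{eq:ladder},
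\[
\E_\theta P_\theta(\mathcal O_\theta)\le e^{Js\epsilon-p/8}+0.1\le e^{-2}+0.1<\tfrac14 .
\]
Summing over the blocks, the expected number of coordinates with $\widehat\theta_j\ne\theta_j$ is at least $\frac k{2p}\cdot\frac p4\cdot\frac34=\frac{3k}{32}$.

Each such coordinate has $|x_j-a\theta_j|\ge a/2$, so it adds at least $\beta/(8k)$ to the bound in Lemma~\ref{lem:opt}. The expected excess is therefore at least $3\beta/256>2\alpha$. This contradicts \eqref{eq:accurate}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:erm}]
Since $k/(\epsilon\alpha^2)\le N^4$, we may assume that $Q\le N^4$. Use balanced types. The empirical risk of $S(\theta,U)$ is $F^\theta(x,U^\top y)$ multiplied by $m\lfloor N/m\rfloor/N\ge1/2$. By Lemma~\ref{lem:opt}, the minimum of $F^\theta(x,U^\top y)$ over $\K$ is $F_*^\theta$. So excess empirical risk $\alpha$ implies \eqref{eq:accurate}, and Lemma~\ref{lem:lower} applies with $1+N\alpha^2\le2$.
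\end{proof}

\subsection{A Matching Algorithm}

Algorithm~\ref{alg:main} performs iterative localization \cite{fkt20} in the published coordinates only. We state it with general batches and a general center so that it can be reused for SCO. For $\alpha\in[\alpha_0,1]$, set
\[
I=\lceil2\log_2N\rceil,\qquad\eta=\frac{\alpha\epsilon^2}{kI^2\ln(2/\delta)},\qquad\lambda_i=2^i\alpha,\qquad\sigma_i^2=\frac{C_0}{2^ikI},
\]
where $C_0$ is a large absolute constant. The condition $\alpha\ge\alpha_0$ is equivalent to
\begin{equation}\label{eq:eta}
\frac{I}{N\sqrt\alpha}\le\sqrt\eta .
\end{equation}
We write $\HF_B$ for the average loss over a batch $B$.

\medskip
\begin{algorithm}[H]
\caption{Localization in the published coordinates}\label{alg:main}
\textbf{Input:} batches $B_1,\dots,B_I$, an unpublished center $\bar\omega\in\K$, and $\mu\in[\alpha,\alpha I^2]$\;
Set $x_0=0$\;
\For{$i=1,\dots,I$}{
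Let $R_i(\omega)=\HF_{B_i}(\omega)+\frac\mu2\|\omega-\bar\omega\|^2+\frac{\lambda_i}2\|x-x_{i-1}\|^2$, where $\omega=(x,y)$\;
Use SGD to find an $\eta$-minimizer $(\tilde x_i,\tilde y_i)$ of $R_i$ over $\K$\;
Let $x_i=\Pi_\X(\tilde x_i+\nu_i)$, where $\nu_i\sim\mathcal N(0,\sigma_i^2\,\mathrm{Id}_k)$\;
}
\textbf{Return:} $x_I$\;
\end{algorithm}
\medskip

Let $\omega_i^*=(x_i^*,y_i^*)$ be the exact minimizer of $R_i$. The sum of the first two terms of $R_i$ is $(1+3\mu)$-Lipschitz on $\K$. Comparing $\omega_i^*$ with $(x_{i-1},y_i^*)$ therefore gives $\|x_i^*-x_{i-1}\|\le2(1+3\mu)/\lambda_i$. We run SGD on the part of $\K$ where $x$ is within this distance of $x_{i-1}$. There the stochastic subgradients have norm $O(I^2)$.

We allow each call to SGD to fail with probability $\delta'=\min\{\delta,\alpha\}/(10(I+1))$. By Fact~\ref{fact:sgd}, the total number of queries is $\tO(1/(\alpha\eta))=\tO(k/(\epsilon^2\alpha^2))$. In the analysis we replace the result of a failed call by the exact minimizer. This changes the expected risk by $O(\alpha)$ and the additive privacy parameter by at most $(1+e^\epsilon)(I+1)\delta'\le\delta/2$.

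The function $R_i$ is $1$-strongly convex in the norm $\|\omega\|_{(i)}=(\mu\|\omega\|^2+\lambda_i\|x\|^2)^{1/2}$.

\begin{lemma}[Privacy]\label{lem:priv}
Suppose that, for every $i$ and every value of $x_{i-1}$, changing one record moves $\omega_i^*$ by $O(\sqrt\eta)$ in the norm $\|\cdot\|_{(i)}$. Then Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-differentially private.
\end{lemma}

\begin{proof}
Fix the coins of SGD. By Fact~\ref{fact:sens}, the vector $\tilde x_i$ has sensitivity $\Delta_i=O(\sqrt{\eta/\lambda_i})$. Hence $\sum_i\Delta_i^2/\sigma_i^2=O(\epsilon^2/(C_0\ln(2/\delta)))$. Apply Fact~\ref{fact:gauss} with $\delta/2$ in place of $\delta$.
\end{proof}

\begin{lemma}[Utility]\label{lem:util}
Let $L$ be a $1$-Lipschitz function, let $R=L+\frac\mu2\|\cdot-\,\bar\omega\|^2$, and let $\omega_0^*=(x_0^*,y_0^*)\in\K$. Suppose that for all $i\in[I]$,
\begin{equation}\label{eq:phase}
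\E R(\omega_i^*)\le\E R(\omega_{i-1}^*)+\frac{\lambda_i}2\E\|x_{i-1}^*-x_{i-1}\|^2+O(\alpha/I).
\end{equation}
Then $\E\min_{y\in\Y}L(x_I,y)\le\E R(\omega_0^*)+O(\alpha)$.
\end{lemma}

\begin{proof}
For $i\ge1$ we have $\E\|x_i-x_i^*\|^2\le2\eta/\lambda_i+k\sigma_i^2=O(2^{-i}/I)$. So the middle term in \eqref{eq:phase} is $O(\alpha/I)$ for $i\ge2$. For $i=1$ it is at most $\alpha$. Summing over $i$ gives $\E R(\omega_I^*)\le\E R(\omega_0^*)+O(\alpha)$. Finally, $L(x_I,y_I^*)\le R(\omega_I^*)+\|x_I-x_I^*\|$, and the last term has expectation $O(1/N)=O(\alpha)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:erm}]
Take $B_i=S$ for all $i$, $\bar\omega=0$ and $\mu=\alpha$. Changing one record changes $R_i$ by a function that is $2/(N\sqrt\alpha)$-Lipschitz in $\|\cdot\|_{(i)}$. Privacy follows from Fact~\ref{fact:sens}, inequality \eqref{eq:eta} and Lemma~\ref{lem:priv}.

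For utility, let $L=\HF$ and let $\omega_0^*$ minimize $\HF$ over $\K$. Then \eqref{eq:phase} holds because $R_i(\omega_i^*)\le R_i(\omega_{i-1}^*)$. Since $R(\omega_0^*)\le\min_\K\HF+\alpha$, Lemma~\ref{lem:util} gives the claim.
\end{proof}

\section{Differentially Private SCO}\label{sec:sco}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sco}]
Let $\alpha=A/\sqrt N$. As before, we may assume that $Q\le N^4$. Use random types. For fixed $U$, the data set $S(\theta,U)$ is an independent sample from a distribution whose population loss is $F^\theta(x,U^\top y)$. So \eqref{eq:accurate} holds, and Lemma~\ref{lem:lower} applies with $1+N\alpha^2\le2A^2$.
\end{proof}

For the upper bound, we first compute a center that generalizes well and keep it secret. We then localize around it with fresh batches.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sco}]
Let $\alpha=1/\sqrt N$ and $\mu=\alpha I^2$. Take disjoint batches $B_0,\dots,B_I$ with $|B_0|=\lfloor N/2\rfloor$ and $|B_i|=\lfloor N/(2I)\rfloor$ for $i\ge1$. Let $\omega_0^*$ minimize $\HF_{B_0}+\frac\alpha2\|\cdot\|^2$ over $\K$. Let $\bar\omega$ be an $(\eta/I^2)$-minimizer of the same function, found by one more call to SGD. Then $\mu\|\bar\omega-\omega_0^*\|^2\le2\eta$. Run Algorithm~\ref{alg:main} with these inputs. The total number of queries is $\tO(Nk/\epsilon^2)$.

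\emph{Privacy.} Changing a record of $B_i$ with $i\ge1$ moves $\omega_i^*$ by at most $2/(|B_i|\sqrt\mu)=O(1/(N\sqrt\alpha))$ in $\|\cdot\|_{(i)}$. Changing a record of $B_0$ moves $\bar\omega$ by a Euclidean distance $\Delta\le2/(\alpha|B_0|)+2\sqrt{2\eta/\mu}$. This changes each $R_i$ by an affine function whose Lipschitz constant in $\|\cdot\|_{(i)}$ is at most
\[
\sqrt\mu\,\Delta=O\Big(\frac I{N\sqrt\alpha}+\sqrt\eta\Big).
\]
By \eqref{eq:eta}, both bounds are $O(\sqrt\eta)$, so Lemma~\ref{lem:priv} applies.

\emph{Utility.} Take $L=F$. The batch $B_i$ is independent of $(\bar\omega,x_{i-1},\omega_{i-1}^*)$. So Fact~\ref{fact:gen} gives \eqref{eq:phase}, with additive term $O(1/(\mu|B_i|))=O(\alpha/I)$. Applying Fact~\ref{fact:gen} to $B_0$ gives $\E R(\omega_0^*)\le\min_\K F+O(\alpha)+\eta$. Lemma~\ref{lem:util} completes the proof.
\end{proof}

\begin{remark}[Smooth losses]\label{rem:smooth}
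If the losses are also $1$-smooth, we can replace SGD in both algorithms by proximal SVRG \cite{xz14}. Each call then takes $\tO(N+1/\alpha)=\tO(N)$ queries, and the rest of the analysis is unchanged. So non-smoothness is essential to Theorems~\ref{thm:erm} and~\ref{thm:sco}.
\end{remark}

\section{Uniform Stability}\label{sec:stab}

An accurate output must move in $z$, so it is dragged in $w$. Changing a few records moves this displacement to the orthogonal block $w'$.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let the excess risk and the uniform stability both be at most $\alpha=A/\sqrt N$, where $A\ge1$ is a constant. Count the output as one more query, and let $Q$ be the resulting number of queries. We may assume that $Q\le N^4$. Apply Section~\ref{sec:glue} with $k=1$ and $\theta_0=\theta_1=1$. Use balanced types for empirical risk and random types for population loss.

Let $(x,y)$ be the output on the plain data set $S(1,U_b)$, and write $U_b^\top y=(u,u',z,w,w')$. By Lemma~\ref{lem:opt},
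\[
F^1(x,U_b^\top y)-F^1_*\ge\frac\beta2\Big|x-\frac12\Big|+\beta|x-z|\ge\frac\beta2\Big|z-\frac12\Big| .
\]
The left side has expectation at most $2\alpha$. So $\E|z-\frac12|\le0.02$, and $z\ge1/4$ with probability at least $0.92$.

By Lemma~\ref{lem:drag}, the vector $U_b^\top y$ is dragged except with probability $N^{-3}$. When it is dragged, $\|w'\|\le\zeta$. If in addition $z\ge1/4$, then \eqref{eq:drag} gives
\[
\|w\|\ge\frac{1/4-\zeta}{8\beta\sqrt Q}-\zeta\ge\frac1{40\beta\sqrt Q}.
\]

Let $f(x,y)$ be the norm of the $w$-block of $U_0^\top y$, which is also the norm of the $w'$-block of $U_1^\top y$. This function is convex and $1$-Lipschitz, and it takes values in $[0,1]$ on the unit ball. By Theorem~\ref{thm:glue}(b),
\[
\E f(\A(S_0))-\E f(\A(S_1))\ge\frac{0.9}{40\beta\sqrt Q}-4N^{-3}\ge\frac1{50\beta\sqrt Q}.
\]
On the other hand, condition on $(U,T,\iota)$ and change the differing records one at a time. Theorem~\ref{thm:glue}(a), uniform stability and \eqref{eq:types} bound the same difference by $\alpha\,\E N_T\le\alpha s/2$. Hence $Q\ge(25\alpha\beta s)^{-2}=\Omega(N^2/\log^2N)$.
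\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{BLMS26}

\bibitem[ACKL21]{ackl21}
I.~Amir, Y.~Carmon, T.~Koren, and R.~Livni. Never go full batch (in stochastic convex optimization). In \emph{NeurIPS}, 2021.

\bibitem[ACMT21]{acmt21}
J.~Acharya, C.~Canonne, P.~Mayekar, and H.~Tyagi. Information-constrained optimization: Can adaptive processing of gradients help? In \emph{NeurIPS}, 2021.

\bibitem[AFKT21]{afkt21}
H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In \emph{ICML}, 2021.

\bibitem[AJJ+22]{ajj22}
K.~Ahn, P.~Jain, Z.~Ji, S.~Kale, P.~Netrapalli, and G.~Shamir. Reproducibility in optimization: Theoretical framework and limits. In \emph{NeurIPS}, 2022.

\bibitem[BE02]{be02}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2, 2002.

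\bibitem[BFGT20]{bfgt20}
R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In \emph{NeurIPS}, 2020.

\bibitem[BFTT19]{bftt19}
R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. In \emph{NeurIPS}, 2019.

\bibitem[BLMS26]{blms26}
G.~Brown, E.~Linder, M.~Majid, and V.~Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

\bibitem[BS16]{bs16}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

\bibitem[BST14]{bst14}
R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

\bibitem[CJJ+23]{cjj23}
Y.~Carmon, A.~Jambulapati, Y.~Jin, Y.~T. Lee, D.~Liu, A.~Sidford, and K.~Tian. ReSQueing parallel and private stochastic convex optimization. In \emph{FOCS}, 2023.

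\bibitem[CMS11]{cms11}
K.~Chaudhuri, C.~Monteleoni, and A.~Sarwate. Differentially private empirical risk minimization. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[DMNS06]{dmns06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[DS01]{ds01}
K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem[Fel16]{fel16}
V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.

\bibitem[FKT20]{fkt20}
V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. In \emph{STOC}, 2020.

\bibitem[GLL22]{gll22}
S.~Gopi, Y.~T. Lee, and D.~Liu. Private convex optimization via exponential mechanism. In \emph{COLT}, 2022.

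\bibitem[Glu89]{glu89}
E.~Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Mathematics of the USSR-Sbornik}, 64, 1989.

\bibitem[HLPR19]{hlpr19}
N.~Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.

\bibitem[HT10]{ht10}
M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[KLL21]{kll21}
J.~Kulkarni, Y.~T. Lee, and D.~Liu. Private non-smooth empirical risk minimization and stochastic convex optimization in subquadratic steps. arXiv:2103.15352, 2021.

\bibitem[LL25]{ll25}
A.~Lowy and D.~Liu. Differentially private bilevel optimization: Efficient algorithms with near-optimal rates. arXiv preprint, 2025.

\bibitem[LRSS25]{lrss25}
E.~Linder, S.~Raskhodnikova, A.~Smith, and T.~Steinke. Privately evaluating untrusted black-box functions. In \emph{STOC}, 2025.

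\bibitem[MN25]{mn25}
M.~Menart and A.~Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.

\bibitem[SSSS09]{ssss09}
S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Stochastic convex optimization. In \emph{COLT}, 2009.

\bibitem[Woj10]{woj10}
P.~Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Foundations of Computational Mathematics}, 10, 2010.

\bibitem[WS16]{ws16}
B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.

\bibitem[XZ14]{xz14}
L.~Xiao and T.~Zhang. A proximal stochastic gradient method with progressive variance reduction. \emph{SIAM Journal on Optimization}, 24, 2014.

\end{thebibliography}

\appendix
\section{Proofs of Lemmas~\ref{lem:vectors} and~\ref{lem:span}}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:vectors}]
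Let $L=\lceil C(k+\ln Q)\rceil$ for a large absolute constant $C$, and let $n=100QL$. Let each $V_\sigma$ consist of $2^L$ independent vectors $g/(4\sqrt n)$ with $g\sim\mathcal N(0,\mathrm{Id}_n)$. These vectors are almost surely distinct, and $Q\le|V|\le4^L$.

The singular values of an $n\times Q$ standard Gaussian matrix lie within $\sqrt Q+r$ of $\sqrt n$, except with probability $2e^{-r^2/2}$ \cite{ds01}. Take $r=\sqrt n/4$, so that they lie in $[\sqrt n/2,2\sqrt n]$. A union bound over the $Q$-element subsets of $V$ shows that (i) and (ii) hold except with probability $2\cdot4^{LQ}e^{-n/32}\le2e^{-LQ}<1/2$.

For (iii), fix $\sigma$ and a unit vector $w$. For each $v\in V_\sigma$, since $L$ is large,
\[
\Pr[\langle v,w\rangle\ge2\kappa]=\Pr[\mathcal N(0,1)\ge\sqrt L/2]\ge e^{-L/4}.
\]
So all the vectors of $V_\sigma$ fall below $2\kappa$ with probability at most $\exp(-2^Le^{-L/4})\le\exp(-e^{L/3})$. The unit sphere has a $2\kappa$-net of size at most $(240\sqrt Q)^n$. A union bound over $\sigma$ and the net gives failure probability at most
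\[
2^k(240\sqrt Q)^{100QL}\exp(-e^{L/3})<1/2
\]
when $C$ is large. By (i), passing from the nearest net point to an arbitrary unit vector loses at most $\kappa$. Hence all three properties hold with positive probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Reveal $U^\top y_1,Ug_1,U^\top y_2,Ug_2,\dots$ one at a time. At each stage, let $E\subseteq\R^d$ be the span of the vectors $y_r$ and $Ug_r$ processed so far. Let $G\subseteq\R^M$ be the span of the vectors $g_r$ processed so far, and let $W=U(G^\perp)$. The distance from $U^\top y$ to $G$ equals $\|\Pi_Wy\|$. We track the quantity
\[
\phi=\max\{\|\Pi_We\|^2:e\in E,\ \|e\|\le1\},
\]
which is initially $0$. Just after $y_r$ is processed, the distance in the lemma is at most $2\sqrt\phi$.

At every stage, the conditional law of $U$ is invariant under $U\mapsto OU$ for all orthogonal $O$ that fix $E$ pointwise. This holds at the start, and we check that it is preserved. The vectors $y_r$ and $g_r$ are determined by what has already been revealed. The statistic $U^\top y_r$ is unchanged by every $O$ that also fixes $y_r$. The statistic $Ug_r$ is mapped to $OUg_r$, so conditioning on it preserves invariance under the subgroup that fixes its value.

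\emph{Processing $y_r$.} If $y_r\in E$, then $\phi$ does not change. Otherwise let $q$ be the unit vector along $\Pi_{E^\perp}y_r$. By the Cauchy--Schwarz inequality, $\phi$ grows by at most $\|\Pi_Wq\|^2\le\|U^\top q\|^2$. By invariance, the conditional expectation of $\|U^\top q\|^2$ is the same for all unit vectors $q\in E^\perp$. Summing over an orthonormal basis of $E^\perp$ and using $\|U\|_F^2=M$, we see that this expectation is at most $M/(d-2Q)$.

\emph{Processing $g_r$.} If $g_r\in G$, then $Ug_r\in E$ and nothing changes. Otherwise let $h\in W$ be the unit vector along $U\Pi_{G^\perp}g_r$. The new spaces are $E'=E+\R h$ and $W'=W\cap h^\perp$. Take any $e'=e+\tau h$ with $e\in E$. Then $\Pi_{W'}e'=\Pi_{W'}e$ and $\Pi_{W^\perp}e'=\Pi_{W^\perp}e$. If $\Pi_{W'}e\ne0$, it follows that
\[
\frac{\|\Pi_{W'}e'\|^2}{\|e'\|^2}
\le\frac{\|\Pi_{W'}e\|^2}{\|\Pi_{W'}e\|^2+\|\Pi_{W^\perp}e\|^2}
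\le\frac{\|\Pi_We\|^2}{\|\Pi_We\|^2+\|\Pi_{W^\perp}e\|^2}\le\phi .
\]
So $\phi$ does not increase.

The largest value of $\phi$ during the process therefore has expectation at most $QM/(d-2Q)$. Markov's inequality at the level $\zeta^2/4$ completes the proof.
\end{proof}

\end{document}
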